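\documentclass{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=purple]{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Ret}{\mathrm{Ret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Gromov-Wasserstein Learning via Heat Kernel Decompositions:\\ Excluded Minors and Regular Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral Gromov-Wasserstein (GW) learning matches and partitions graphs by aligning their heat kernels, a nonconvex problem that is usually attacked by local descent. We prove two decomposition theorems for heat kernels and derive global guarantees from them. The first is a separator theorem. If a weighted graph excludes a fixed minor, then at every time $t$ it has a balanced cut across which the squared entries of the heat kernel $K^t$ sum to $O(\sqrt{\tr K^{2t}})$, out of a total of $\tr K^{2t}$. The constant depends only on the excluded minor, and the square root is sharp. The second holds for every weighted graph on $n$ nodes. Outside a set of times of $dt/t$-measure at most $\eps\log n$, the heat kernel is $\eps$-close in total variation to a block diagonal kernel whose blocks have complexity bounded in terms of $\eps$ alone. We obtain additive approximation schemes with running time $f(\eps)n^{O(1)}$. For two graphs excluding a fixed minor, the GW loss between heat densities can be minimized at every $t$, up to $\eps$ times the sum of the heat traces. For arbitrary graphs, outside an exceptional set of times as above, randomized algorithms optimize balanced spectral GW partitioning and a Hellinger version of spectral GW matching up to $\eps$. For general graphs at a prescribed time, all three approximation problems are NP-hard.
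\end{abstract}

\section{INTRODUCTION}

The Gromov-Wasserstein (GW) problem seeks a soft correspondence between two node sets that aligns two given matrices. \cite{cn} proposed taking these matrices to be heat kernels $K^t=e^{-tL}$. Their method, SpecGWL, matches one graph to another, and it partitions a graph by matching it to a template of isolated nodes. They related the large-time limit of two-way partitioning to the Fiedler vector, and found experimentally that heat kernels are easier to align than adjacency matrices. They also raised three questions: whether large instances can be handled by breaking the graphs into pieces, how the method depends on $t$, and whether a loss of Kullback-Leibler type would have advantages.

The first question meets an obstacle. A heat kernel is a dense matrix, and it has roughly $Z(t)=\tr K^t$ significant eigenvalues. If $t$ and the degrees are bounded, it is close to a sparse matrix and can be cut wherever the graph can. If $Z(t)$ is bounded, it is close to a matrix of bounded rank. In between, neither description applies. Classical separators do not adapt to $t$ either: in a planar graph they have size of order $\sqrt n$, while the squared Frobenius norm of the entire kernel decreases from $n$ to $1$.

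Here we identify two settings in which a heat kernel is close to a \emph{direct sum} of matrices of bounded rank, with bounds independent of $n$, $t$, the degrees and the edge weights.

The first setting is that of graphs excluding a fixed minor, such as planar networks and surface meshes of bounded genus. For these we prove a separator theorem in which the heat trace takes the place of the number of nodes (Theorem~\ref{thm:sep}). The proof represents the squared entries of a time-averaged kernel by loop-erased random walks. A switching argument shows that on any graph these walks have only $O(Z(2t))$ intersecting pairs, counted with weight. When a minor is excluded, a family of paths with so few intersections can be separated cheaply.

The second setting is that of arbitrary graphs at \emph{regular} times, at which the entropy of the diffusion grows slowly. The other times have $dt/t$-measure at most $\eps\log n$, so this gives a regularity lemma, in total variation, with no hypothesis on the graph (Theorem~\ref{thm:reg}).

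We then show how to align such direct sums nearly optimally. This yields additive approximation schemes for spectral GW matching of minor-free graphs at every time, and for Hellinger matching and balanced partitioning of arbitrary graphs at regular times (Theorems~\ref{thm:match} and~\ref{thm:part}). Unless $\mathrm P=\mathrm{NP}$, no deterministic scheme of this kind covers all graphs at all times (Theorem~\ref{thm:hard}).

\paragraph{Related literature.}
GW distance and its heat kernel version on manifolds are due to \cite{mem1,mem2}. \cite{xu} introduced template partitioning and a divide-and-conquer heuristic for adjacency loss. Exact minimization of adjacency loss is NP-hard even for unions of paths \citep{bgg}. On the positive side, \cite{afk} approximate quadratic assignment with bounded entries up to $\eps n^2$ in quasi-polynomial time, and \cite{grw} solve certain positive semidefinite instances of bounded rank. Neither result reaches the scale considered here when $Z(t)$ is large. \cite{ns} compare bounded-degree hyperfinite graphs by cutting them into bounded pieces and counting types, which is the model for our algorithm and corresponds to bounded $t$. We know of no earlier approximation scheme for spectral GW loss on planar graphs that allows both $t$ and $Z(t)$ to be unbounded.

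Separators for planar and minor-free graphs go back to \cite{lt} and \cite{ast}. Their spectral counterparts \citep{st,klpt} bound eigenvalues in terms of $n$ and the maximum degree. Our separator theorem has two main external ingredients. One is the tail-switching involution of \cite{fomin}. The other is the separator theorem for intersection graphs of connected sets. Following work of \cite{fp} and \cite{mat}, this was stated by \cite{jlee}; a flaw was later found in that proof, and we rely on the proof in the preprint of \cite{drsw}.

For arbitrary graphs, the closest decomposition is that of \cite{abs}, whose pieces have $n^{\eps}$ large eigenvalues. Ours has pieces of bounded complexity, but must omit some times. The regularity lemmas of \cite{fk} and \cite{sz} concern bounded kernels, which in our terms are single pieces. Our proof combines the entropy increment argument for random walks, as used by \cite{bdky}, with correlated sampling \citep{kt}. The algorithms also use spreading metrics and region growing \citep{enrs,elee}, random shifts \citep{baker}, and integer programming in fixed dimension \citep{lenstra}.

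\section{DECOMPOSING HEAT KERNELS}

\paragraph{Heat Kernels.}
A \emph{measure graph} is a finite undirected graph $G=(V,E)$ with a fully supported probability vector $p$ on $V$ and symmetric weights $w_{xy}\ge0$ that vanish off $E$. Its Laplacian is the positive semidefinite matrix with entries $L_{xy}=-w_{xy}/\sqrt{p_xp_y}$ for $x\ne y$ and $L_{xx}=\sum_y w_{xy}/p_x$. This includes the standard Laplacian, with $p$ uniform, and the normalized Laplacian, with $p$ proportional to degree. The \emph{heat kernel}, \emph{heat density} and \emph{heat trace} are
\[
K^t=e^{-tL},\qquad k_t(x,y)=\frac{K^t_{xy}}{\sqrt{p_xp_y}},\qquad Z(t)=\tr K^t .
\]
The density is nonnegative and positive semidefinite, and $k_t(x,y)p_y$ is the transition probability of a reversible random walk with stationary law $p$. For functions on $V\times V$, the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to $p\otimes p$. Thus
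\[
\|k_t\|_1=1,\qquad \|k_t\|_2^2=\sum_{x,y}(K^t_{xy})^2=Z(2t)\le Z(t).
\]
Throughout, $n$ bounds the number of nodes of the graphs involved and $0<\eps<1$. A graph is \emph{$h$-minor-free} if the complete graph on $h$ nodes is not one of its minors, and $c_h$ denotes constants depending only on $h$. In running times we treat eigendecompositions and elementary functions as exact polynomial-time primitives, and $f$ denotes a function of the displayed parameters only. All proofs are in the Appendix.

\paragraph{A Separator Theorem.}
For a symmetric matrix $M$ and a partition $\mathcal P$ of $V$, let $\cut(M,\mathcal P)$ be the sum of $M_{xy}^2$ over the ordered pairs $(x,y)$ lying in different parts.

\begin{theorem}\label{thm:sep}
Let $G$ be an $h$-minor-free measure graph and let $t>0$.
\begin{enumerate}
\item[(i)] For every probability vector $\beta$ on $V$ with entries at most $1/2$, there is a set $S$ with $1/3\le\beta(S)\le2/3$ and
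\[
\sum_{x\in S,\ y\notin S}(K^t_{xy})^2\le c_h\sqrt{Z(2t)} .
\]
\item[(ii)] For every $\nu:V\to[0,1]$ and $r\ge1$, there is a partition $\mathcal P$ whose parts satisfy $\nu(P)\le r$ and for which
\[
\cut(K^t,\mathcal P)\le c_h\,\frac{\nu(V)+Z(2t)}{\sqrt r}.
\]
\end{enumerate}
\end{theorem}

For an unweighted graph of bounded degree at $t=1$, the kernel is bounded below on edges, and (i) becomes the classical $O(\sqrt n)$ bound for balanced edge cuts. In particular, it fails on expanders.

The bound is sharp across time scales. Take the torus grid $\mathbb Z_\ell^2$ with its standard Laplacian, $\beta$ uniform, $1\le t\le\ell^2/100$ and $s=\lceil\sqrt t\rceil$. Standard estimates give $Z(2t)\asymp\ell^2/t$, and $K^t_{x,x+z}\gtrsim1/t$ for $z$ in the box $[-2s,2s]^2$. For balanced $S$, the subadditive function $z\mapsto|S\triangle(S+z)|$ has mean $\gtrsim\ell^2$ over the torus, and hence mean $\gtrsim\ell s$ over the box. The sum in (i) is therefore $\gtrsim t^{-2}s^2\cdot\ell s\asymp\sqrt{Z(2t)}$.

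\paragraph{Tame Kernels.}
Let $R\ge1$. Call a kernel $a:V\times V\to[0,\infty)$ \emph{$R$-tame} if it is symmetric positive semidefinite and there are disjoint nonempty sets $P\subseteq V$, its \emph{pieces}, such that
\[
a\le\frac{R}{p(P)}\ \text{ on each }P\times P,\qquad a=0\ \text{ elsewhere}.
\]
The number and sizes of the pieces are unrestricted. The bound limits their complexity: we will see that each block is close to a step function with a bounded number of steps.

\begin{theorem}\label{thm:tame}
There is $R=R(\eps,h)$ with the following property. Given an $h$-minor-free measure graph and $t>0$, one can compute in time $f(\eps,h)n^{O(1)}$ an $R$-tame kernel $a\le k_t$ with at most $RZ(t)$ pieces and $\|k_t-a\|_2^2\le\eps Z(t)$.
\end{theorem}

\paragraph{Regular Times.}
Now let $G$ be arbitrary. The mutual information between the endpoints of a stationary walk of duration $t$ is
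\[
I(t)=\sum_{x,y}p_xp_y\,k_t(x,y)\log k_t(x,y).
\]
It is nonincreasing and lies in $[0,\log n]$. For an integer $T\ge1$, call $t$ \emph{$T$-regular} if
\[
I(t/2)-I\big((T+1)t/2\big)\le\sqrt T .
\]
The \emph{logarithmic measure} of a set of times is its measure under $dt/t$.

\begin{theorem}\label{thm:reg}
For every measure graph, the times that are not $T$-regular have logarithmic measure at most $T^{-1/2}\log(T+1)\log n$. At every $T$-regular time $t$, there is an $e^T$-tame kernel $a\le k_t$ with
\[
\|k_t-a\|_1\le22\,T^{-1/4},
\]
and a randomized algorithm finds one in expected time polynomial in $n$ and $T$.
\end{theorem}

For comparison, the diffusion on a connected unweighted graph with normalized Laplacian evolves between times of order $1$ and at most $n^3$, a range of logarithmic measure about $3\log n$. The irregular times are an arbitrarily small fraction of this. On a rapidly mixing graph they may nevertheless include all times of interest. On the other hand, if $I(s)-I(2s)\le D$ for all $s$, which is a form of finite dimensionality, then every time is $T$-regular as soon as $D\lceil\log_2(T+1)\rceil\le\sqrt T$.

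\section{SPECTRAL GW MATCHING}

\paragraph{Two Losses.}
Let $(G,p)$ and $(H,q)$ be measure graphs, and let $\mathcal C(p,q)$ be the set of nonnegative matrices with row sums $p$ and column sums $q$. The \emph{overlap} of kernels $a$ on $G$ and $b$ on $H$ under a coupling $C\in\mathcal C(p,q)$ is
\[
\langle a,b\rangle_C=\sum_{x,x'}\sum_{y,y'}a(x,x')\,b(y,y')\,C_{xy}C_{x'y'} .
\]
By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:stab}
|\langle a,b\rangle_C-\langle a',b'\rangle_C|\le\|a-a'\|_2\|b\|_2+\|a'\|_2\|b-b'\|_2 .
\end{equation}
The \emph{spectral loss} is
\[
\Spec^t(C)=\sum_{x,x'}\sum_{y,y'}\big(k^G_t(x,x')-k^H_t(y,y')\big)^2C_{xy}C_{x'y'}
=Z_G(2t)+Z_H(2t)-2\langle k_t^G,k_t^H\rangle_C .
\]
\cite{cn} write this loss with $K^t$ in place of $k_t$. For uniform $p$ and $q$, the two versions differ by a positive factor and an additive constant, so they have the same minimizers. For other node distributions our results concern the version above. Replacing each density by its entrywise square root gives the \emph{Hellinger loss}
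\[
\Hel^t(C)=2-2\Big\langle\sqrt{k^G_t},\sqrt{k^H_t}\Big\rangle_C\in[0,2].
\]

\paragraph{Approximation Schemes.}
Both losses can be optimized when the kernels are tame. Powers in the next statement are entrywise.

\begin{lemma}\label{lem:align}
Let $a$ and $b$ be $R$-tame, with given pieces $P$ and $Q$ respectively. Let $\alpha\in\{1/2,1\}$ and put
\[
\Sigma=\sum_Pp(P)^{2-2\alpha}+\sum_Qq(Q)^{2-2\alpha}.
\]
For every $\eta>0$, a coupling that maximizes $\langle a^\alpha,b^\alpha\rangle_C$ up to $\eta\Sigma$ can be computed in time $f(R,\eta)n^{O(1)}$.
\end{lemma}

\begin{theorem}\label{thm:match}
Let $G$ and $H$ be measure graphs.
\begin{enumerate}
\item[(i)] If both are $h$-minor-free, then for every $t>0$ a deterministic algorithm finds, in time $f(\eps,h)n^{O(1)}$, a coupling $C$ with
\[
\Spec^t(C)\le\min\Spec^t+\eps\big(Z_G(t)+Z_H(t)\big).
\]
\item[(ii)] There is $T_0(\eps)$ such that, if $T\ge T_0(\eps)$ and $t$ is $T$-regular for both graphs, a randomized algorithm finds, in expected time $f(\eps,T)n^{O(1)}$, a coupling $C$ with
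\[
\Hel^t(C)\le\min\Hel^t+\eps .
\]
For any $G$ and $H$, the times excluded have logarithmic measure at most $\eps\log n$.
\end{enumerate}
\end{theorem}

Spectral loss lies between $0$ and $Z_G(2t)+Z_H(2t)$. The error in (i) is an $O(\eps)$ fraction of this range whenever $Z(t)/Z(2t)$ is bounded for both graphs, as it is at all times on two-dimensional grids. The overlap of two heat kernels is convex in $C$ \citep[Lemma~1]{cn}. Maximizing its linearization therefore moves the output of (i) to a vertex of $\mathcal C(p,q)$ without increasing the loss. For uniform distributions on equally many nodes, the result is a bijection.

\section{GRAPH PARTITIONING}

\paragraph{Partitioning with a Template.}
Let $u_m$ be the uniform distribution on $m\le n$ labels. For $C\in\mathcal C(p,u_m)$, define the \emph{retention}
\[
\Ret^t(C)=\sum_{j=1}^m\sum_{x,y}k_t(x,y)\,C_{xj}C_{yj}\in[0,1].
\]
When $C$ describes a partition, this is the probability that a stationary walk of duration $t$ starts and ends in the same cluster. For uniform $p$, the SpecGWL partitioning loss is a constant minus a positive multiple of $\Ret^t$. So for partitioning, arbitrary graphs can be treated with no change of loss.

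\begin{theorem}\label{thm:part}
Let $G$ be a measure graph, and let $m\le n$ be part of the input. A coupling with $\Ret^t(C)\ge\max\Ret^t-\eps$ can be computed
\begin{enumerate}
\item[(i)] deterministically in time $f(\eps,h,\theta)n^{O(1)}$, if $G$ is $h$-minor-free and $Z(t)\le\theta m$;
\item[(ii)] in expected time $f(\eps,T)n^{O(1)}$, if $t$ is $T$-regular and $T\ge T_0(\eps)$. For any $G$, this covers every $m$ at all times outside one set of logarithmic measure at most $\eps\log n$.
\end{enumerate}
\end{theorem}

The condition in (i) says that the number of surviving modes is at most proportional to the number of clusters, as is customary in spectral clustering. If $p$ is uniform and $m$ divides $n$, passing to a vertex as before gives a partition into $m$ sets of exactly equal size.

\paragraph{Hardness in General.}
The hypotheses of the last two theorems cannot simply be dropped.

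\begin{theorem}\label{thm:hard}
There are constants $D,t,\eps_0>0$ for which the following tasks are NP-hard on unweighted graphs of maximum degree at most $D$, with standard Laplacians and uniform distributions: approximating $\min\Spec^t$ up to $\eps_0(Z_G(t)+Z_H(t))$, approximating $\min\Hel^t$ up to $\eps_0$, and approximating $\max\Ret^t$ up to $\eps_0$ with $m=n/3$. In the first two, $H$ may be taken to be a disjoint union of triangles.
\end{theorem}

\section{DISCUSSION}

These results justify a divide-and-conquer approach to spectral GW learning for minor-free graphs, and for arbitrary graphs at regular times. They also indicate how to divide: a useful piece is one that carries boundedly many modes, however many nodes it contains.

The guarantees are additive, and the dependence of the running time on $\eps$ is multiply exponential. They are statements about complexity, and we make no claim about the practical speed of these algorithms or about the behavior of gradient descent. Two questions remain open for minor-free graphs. Can $Z(t)$ be replaced by $Z(2t)$ in the error term of Theorem~\ref{thm:match}(i)? Can the condition $Z(t)\le\theta m$ be removed from Theorem~\ref{thm:part}(i)?

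\begin{thebibliography}{99}
\small
\bibitem[Alon et~al.(1990)]{ast} N.~Alon, P.~Seymour, and R.~Thomas. A separator theorem for nonplanar graphs. \emph{J. Amer. Math. Soc.}, 3, 1990.
\bibitem[Arora et~al.(2002)]{afk} S.~Arora, A.~Frieze, and H.~Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Math. Program.}, 92, 2002.
\bibitem[Arora et~al.(2015)]{abs} S.~Arora, B.~Barak, and D.~Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM}, 62, 2015.
\bibitem[Baker(1994)]{baker} B.~Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM}, 41, 1994.
\bibitem[Benjamini et~al.(2015)]{bdky} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.}, 43, 2015.
\bibitem[Breitung et~al.(2026)]{bgg} J.~Breitung, T.~Gervens, and M.~Grohe. Graph similarity meets optimal transport. arXiv:2611.05048, 2026.
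\bibitem[Chowdhury and Needham(2021)]{cn} S.~Chowdhury and T.~Needham. Generalized spectral clustering via Gromov-Wasserstein learning. In \emph{AISTATS}, 2021. arXiv:2006.04163.
\bibitem[Davies et~al.(2026)]{drsw} J.~Davies, P.~Rz\k{a}\.zewski, J.~Spalding-Jamieson, and B.~Walczak. Revisiting separators in string graphs, region intersection graphs, and induced-minor-free graphs. arXiv:2610.23792, 2026.
\bibitem[Dvo\v{r}\'ak and Norin(2019)]{dn} Z.~Dvo\v{r}\'ak and S.~Norin. Treewidth of graphs with balanced separations. \emph{J. Combin. Theory Ser. B}, 137, 2019.
\bibitem[Even et~al.(1999)]{enrs} G.~Even, J.~Naor, S.~Rao, and B.~Schieber. Fast approximate graph partitioning algorithms. \emph{SIAM J. Comput.}, 28, 1999.
\bibitem[Fomin(2001)]{fomin} S.~Fomin. Loop-erased walks and total positivity. \emph{Trans. Amer. Math. Soc.}, 353, 2001.
\bibitem[Fox and Pach(2010)]{fp} J.~Fox and J.~Pach. A separator theorem for string graphs and its applications. \emph{Combin. Probab. Comput.}, 19, 2010.
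\bibitem[Frieze and Kannan(1999)]{fk} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.
\bibitem[Garey and Johnson(1979)]{gj} M.~Garey and D.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem[Grohe et~al.(2018)]{grw} M.~Grohe, G.~Rattan, and G.~Woeginger. Graph similarity and approximate isomorphism. In \emph{MFCS}, 2018.
\bibitem[Kelner et~al.(2011)]{klpt} J.~Kelner, J.~R. Lee, G.~Price, and S.-H. Teng. Metric uniformization and spectral bounds for graphs. \emph{Geom. Funct. Anal.}, 21, 2011.
\bibitem[Kleinberg and Tardos(2002)]{kt} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J. ACM}, 49, 2002.
\bibitem[E.~Lee(2019)]{elee} E.~Lee. Partitioning a graph into small pieces with applications to path transversal. \emph{Math. Program.}, 177, 2019.
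\bibitem[J.~R. Lee(2017)]{jlee} J.~R. Lee. Separators in region intersection graphs. In \emph{ITCS}, 2017. arXiv:1608.01612.
\bibitem[Lenstra(1983)]{lenstra} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.}, 8, 1983.
\bibitem[Lipton and Tarjan(1979)]{lt} R.~Lipton and R.~Tarjan. A separator theorem for planar graphs. \emph{SIAM J. Appl. Math.}, 36, 1979.
\bibitem[Matou\v{s}ek(2014)]{mat} J.~Matou\v{s}ek. Near-optimal separators in string graphs. \emph{Combin. Probab. Comput.}, 23, 2014.
\bibitem[M\'emoli(2011a)]{mem1} F.~M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 11, 2011.
\bibitem[M\'emoli(2011b)]{mem2} F.~M\'emoli. A spectral notion of Gromov-Wasserstein distance and related methods. \emph{Appl. Comput. Harmon. Anal.}, 30, 2011.
\bibitem[Newman and Sohler(2013)]{ns} I.~Newman and C.~Sohler. Every property of hyperfinite graphs is testable. \emph{SIAM J. Comput.}, 42, 2013.
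\bibitem[Petrank(1994)]{petrank} E.~Petrank. The hardness of approximation: gap location. \emph{Comput. Complexity}, 4, 1994.
\bibitem[Spielman and Teng(2007)]{st} D.~Spielman and S.-H. Teng. Spectral partitioning works: planar graphs and finite element meshes. \emph{Linear Algebra Appl.}, 421, 2007.
\bibitem[Szegedy(2011)]{sz} B.~Szegedy. Limits of kernel operators and the spectral regularity lemma. \emph{European J. Combin.}, 32, 2011.
\bibitem[Xu et~al.(2019)]{xu} H.~Xu, D.~Luo, and L.~Carin. Scalable Gromov-Wasserstein learning for graph partitioning and matching. In \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Proofs of Theorems}

\subsection{Theorem \ref{thm:sep}}

A \emph{balanced separator} of a graph is a set of vertices whose removal leaves no component with more than two thirds of the vertices. We use two known results.
\begin{itemize}
\item \citep{drsw} Let $\Gamma$ be the intersection graph of a finite family of connected node sets in an $h$-minor-free graph, with repetitions allowed. If $\Gamma$ has $e$ edges, it has a balanced separator of size at most $c_h\sqrt{e+1}$.
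\item \citep{dn} If every subgraph of a graph $\Gamma$ has a balanced separator of size at most $s$, then $\Gamma$ has a tree decomposition with bags of size $O(s)$.
\end{itemize}

We first deduce a weighted version. For a finite family $(A_\omega)_{\omega\in\Omega}$ of nonempty connected subsets of $V$ with weights $\mu_\omega>0$, put
\[
U(\Omega)=\bigcup_{\omega\in\Omega}A_\omega,\qquad
\chi(\Omega)=\sum_{\substack{\omega,\omega'\in\Omega\\ A_\omega\cap A_{\omega'}\ne\emptyset}}\mu_\omega\mu_{\omega'} .
\]
The sum is over ordered pairs and includes $\omega=\omega'$.

\begin{lemma}\label{lem:weighted}
Let $G$ be $h$-minor-free and $\beta:V\to[0,\infty)$. Then $\Omega$ splits into subfamilies $\Omega_0,\Omega_1,\dots$ such that $\mu(\Omega_0)\le c_h\sqrt{\chi(\Omega)}$, and the sets $U(\Omega_i)$, $i\ge1$, are disjoint and satisfy $\beta(U(\Omega_i))\le\beta(U(\Omega))/2$.
\end{lemma}

\begin{proof}
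Take $\lceil N\mu_\omega\rceil$ copies of each $A_\omega$ and let $\Gamma$ be their intersection graph. For large $N$ it has at most $N^2\chi(\Omega)-1$ edges. Its induced subgraphs are intersection graphs of the same kind, and deleting edges preserves separators. The two cited results therefore give a tree decomposition of $\Gamma$ with bags of size at most $c_hN\sqrt{\chi(\Omega)}$.

Let $\mathcal T_\omega$ be the set of tree nodes whose bags contain every copy of $A_\omega$. It is an intersection of subtrees, so it is connected. For $x\in U(\Omega)$, the copies of all the sets containing $x$ form a clique, and so lie together in the bag of some tree node $u_x$. Thus $u_x\in\mathcal T_\omega$ whenever $x\in A_\omega$.

Place the weight $\beta_x$ at $u_x$, and choose a tree node $u$ such that each branch of the tree at $u$ carries at most half of the total weight. Let $\Omega_0=\{\omega:u\in\mathcal T_\omega\}$. The bag at $u$ has size at least $N\mu(\Omega_0)$, which gives the bound on $\mu(\Omega_0)$. Every other $\mathcal T_\omega$ lies in a single branch, and we group these $\omega$ by branch. If $x\in U(\Omega_i)$, then $u_x$ lies in the $i$th branch. Both remaining assertions follow.
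\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
\emph{Step 1: averaging in time.} Let $\Lambda$ be the largest eigenvalue of $tL$. Choose an integer $N\ge\max(\Lambda,1)$ so large that $(1-\frac{\lambda}{2N})^{2N}\ge\frac12e^{-\lambda}$ on $[0,\Lambda]$. Define
\[
B=\mathrm{Id}-\frac{tL}{2N},\qquad M=\frac1N\sum_{j=N}^{2N-1}B^j=g(tL),\qquad g(\lambda)=\frac1N\sum_{j=N}^{2N-1}\Big(1-\frac\lambda{2N}\Big)^j .
\]
The symmetric matrix $B$ has spectrum in $[1/2,1]$ and nonnegative entries, and its off-diagonal entries vanish off $E$. On $[0,\Lambda]$,
\[
-g'(\lambda)\ge\tfrac12\Big(1-\frac{\lambda}{2N}\Big)^{2N}\ge\tfrac14e^{-\lambda},
\qquad\text{so}\qquad |e^{-\lambda}-e^{-\lambda'}|\le4|g(\lambda)-g(\lambda')| .
\]
Let $\phi_i$ be an orthonormal eigenbasis of $tL$, with eigenvalues $\lambda_i$, and let $\Pi_P$ be the coordinate projection onto $P$. For any function $\psi$ and any partition $\mathcal P$,
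\[
2\cut(\psi(tL),\mathcal P)=\sum_{P\in\mathcal P}\big\|\psi(tL)\Pi_P-\Pi_P\psi(tL)\big\|_F^2
=\sum_{P\in\mathcal P}\sum_{i,j}\big(\psi(\lambda_i)-\psi(\lambda_j)\big)^2(\phi_i^{\top}\Pi_P\phi_j)^2 .
\]
Hence $\cut(K^t,\mathcal P)\le16\cut(M,\mathcal P)$, and it suffices to cut $M$.

\emph{Step 2: a family of paths with few intersections.} A \emph{walk} of length $j$ is a sequence $\omega=(\omega_0,\dots,\omega_j)$ with $B(\omega):=\prod_{i<j}B_{\omega_i\omega_{i+1}}>0$. Its \emph{loop erasure} $v_0,v_1,\dots$ starts at $v_0=\omega_0$. If the last visit of $\omega$ to $v_i$ is not at the final time, then $v_{i+1}$ is the node visited immediately afterwards; otherwise the sequence stops. This is a path in $G$ joining the endpoints of $\omega$. Let $A_\omega$ be its node set.

Let $\Omega$ consist of the walks with length in $[N,2N-1]$, and give a walk from $x$ to $y$ the weight $\mu_\omega=M_{xy}B(\omega)/N$. Then
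\begin{equation}\label{eq:mass}
\sum_{\omega\in\Omega:\ x\to y}\mu_\omega=M_{xy}^2 .
\end{equation}
We claim that, on any graph,
\begin{equation}\label{eq:chi}
\chi(\Omega)\le6Z(2t).
\end{equation}

We use the involution of \cite{fomin}, which we recall. Consider pairs of walks $(\omega,\omega')$, of any lengths, such that $\omega'$ visits $A_\omega$. Let $v_i$ be the first node along the loop erasure of $\omega$ that lies on $\omega'$. Cut both walks at their last visits to $v_i$ and exchange the tails. After its initial node, neither tail visits any of $v_0,\dots,v_i$. The loop erasure of the new first walk therefore still begins with $v_0,\dots,v_i$. The new second walk visits $v_i$ and none of $v_0,\dots,v_{i-1}$. In both new walks, the last visit to $v_i$ is the cutting point. Repeating the operation thus restores $(\omega,\omega')$, so the operation is injective. It preserves the total length and the product $B(\omega)B(\omega')$, and it sends walks $x\to y$, $x'\to y'$ to walks $x\to y'$, $x'\to y$.

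Every pair counted in $\chi(\Omega)$ is of this kind, with total length $J\in[2N,4N-2]$. Consequently
\[
\chi(\Omega)\le\frac1{N^2}\sum_{J=2N}^{4N-2}\ \sum_{j=0}^{J}\ \sum_{x,y,x',y'}M_{xy}M_{x'y'}(B^j)_{xy'}(B^{J-j})_{x'y}
=\frac1{N^2}\sum_{J=2N}^{4N-2}(J+1)\tr(M^2B^J).
\]
Since $0\le g(\lambda)\le(1-\frac{\lambda}{2N})^N$ and $J\ge2N$, each trace is at most $\tr B^{4N}\le Z(2t)$. The numbers $J+1$ sum to $3N(2N-1)\le6N^2$. This proves \eqref{eq:chi}.

\emph{Step 3: cutting.} For (i), apply Lemma~\ref{lem:weighted} with the given $\beta$. Let $\mathcal P$ consist of the sets $U(\Omega_i)$, $i\ge1$, and the remaining nodes as singletons. A walk whose endpoints lie in different parts belongs to $\Omega_0$. By \eqref{eq:mass} and \eqref{eq:chi},
\[
\cut(M,\mathcal P)\le\mu(\Omega_0)\le c_h\sqrt{Z(2t)}.
\]
Every part has $\beta$-mass at most $1/2$, so some union $S$ of parts has mass in $[1/3,2/3]$. This proves (i).

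For (ii), assign each term $\mu_\omega\mu_{\omega'}$ of $\chi(\Omega)$ to one node of $A_\omega\cap A_{\omega'}$. Let $\beta_x$ be $\nu_x$ plus the total assigned to $x$. Then $\beta(V)\le\nu(V)+6Z(2t)$. Call $\beta(U(\Omega'))$ the \emph{size} of a subfamily $\Omega'$, and note that $\chi(\Omega')$ is at most its size.

Starting from $\Omega$, apply Lemma~\ref{lem:weighted} recursively to every family of size greater than $r$, discarding $\Omega_0$ each time. Sizes at least halve at each step. Among the processed families with size in $(2^ir,2^{i+1}r]$, none descends from another, so their unions are disjoint and there are at most $\beta(V)/(2^ir)$ of them. The total discarded weight is at most
\[
\sum_{i\ge0}\frac{\beta(V)}{2^ir}\,c_h\sqrt{2^{i+1}r}\le\frac{5c_h\,\beta(V)}{\sqrt r}.
\]
Let $\mathcal P$ consist of the unions of the final families and the remaining nodes as singletons. Each part has $\nu$-mass at most $r$, and by \eqref{eq:mass} the discarded weight bounds $\cut(M,\mathcal P)$.
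\end{proof}

\subsection{Theorem \ref{thm:tame}}

We will twice need to group positive numbers by magnitude. Given an integer $W\ge1$ and a shift $j\in\{0,\dots,W-1\}$, the \emph{window} of $u>0$ is $\lfloor(\lfloor\log_4u\rfloor+j)/W\rfloor$. The numbers in one window form an interval $[s,4^Ws)$. For a uniformly random shift and $u\le u'$,
\begin{equation}\label{eq:window}
\Pr[u\text{ and }u'\text{ lie in different windows}]\le\frac1W\sqrt{\frac{u'}u}.
\end{equation}
Indeed, if $\lfloor\log_4u'\rfloor-\lfloor\log_4u\rfloor=i\ge1$, the probability is at most $i/W$, and $i\le2^{i-1}\le\sqrt{u'/u}$.

\begin{proof}
Write $K=K^t$, $Z=Z(t)$, $\sigma_x=k_t(x,x)$ and $\nu_x=K_{xx}=\sigma_xp_x$. Then $0<\nu_x\le1$ and $\nu(V)=Z\ge1$. We will choose disjoint pieces and let $a$ equal $k_t$ on each $P\times P$ and zero elsewhere. Such a kernel is nonnegative and positive semidefinite, and $\|k_t-a\|_2^2$ is the sum of $K_{xy}^2$ over the dropped pairs. Fix integers $W\ge1$ and $r\ge2$.

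\emph{Step 1: windows.} Group the nodes by the window of $\sigma_x$. By \eqref{eq:window} and $k_t(x,y)\le\sqrt{\sigma_x\sigma_y}$, the expected sum of $K_{xy}^2$ over pairs in different groups is at most
\[
\frac1W\sum_{x,y}\max(\sigma_x,\sigma_y)\,k_t(x,y)p_xp_y\le\frac{2Z}W .
\]
Try all shifts and keep one that attains this bound.

\emph{Step 2: a linear program.} Minimize $\Phi=\sum_{x,y}K_{xy}^2d(x,y)$ over pseudometrics $d:V\times V\to[0,1]$, subject to
\[
\sum_y\nu_y\big(1-d(x,y)\big)\le r\qquad\text{for all }x.
\]
The $0/1$ pseudometric of the partition in Theorem~\ref{thm:sep}(ii) is feasible. Before solving, round the coefficients $K_{xy}^2$ and $\nu_y$ down to multiples of $1/(rn^2)$. In terms of the unrounded data, the solution then satisfies $\Phi\le c_hZ/\sqrt r$, and each of its closed balls of radius $1/2$ has $\nu$-mass at most $3r$.

\emph{Step 3: region growing.} Treat each group separately. Let $U$ be its set of unassigned nodes, and write $U(x,\rho)=\{y\in U:d(x,y)\le\rho\}$. Suppose that some $x\in U$ has $\nu(U(x,1/4))\ge1/r$. For $\rho\in[1/4,1/2]$, put
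\[
\partial(\rho)=\sum_{y\in U(x,\rho)}\ \sum_{z\in U\setminus U(x,\rho)}K_{yz}^2,\qquad F(\rho)=r^{-2}+\int_{1/4}^\rho\partial(\rho')\,d\rho' .
\]
Since $\sum_zK_{yz}^2=K^{2t}_{yy}\le\nu_y$, we have $\partial\le3r$ and $F(1/2)\le r$. Thus $\log F$ increases by at most $3\log r$, and some $\rho$ has $\partial(\rho)\le12(\log r)F(\rho)$. A pair $(y,z)$ contributes to $\partial$ on an interval of length at most $d(y,z)$, so for this $\rho$,
\[
\partial(\rho)\le12(\log r)\Big(r^{-2}+\sum_{y\in U(x,\rho)}\sum_{z\in V}K_{yz}^2d(y,z)\Big).
\]
Among the at most $n$ distinct balls, find one satisfying this inequality. Make it a piece, remove it from $U$, and repeat while a suitable $x$ exists.

Each piece has $\nu$-mass in $[1/r,3r]$, so there are at most $rZ$ pieces over all groups. The ordered pairs dropped by these removals contribute at most $24(\log r)(Z/r+\Phi)$.

When the process stops, drop all pairs in $U\times U$. Over all groups, those with $d(x,y)>1/4$ contribute at most $4\Phi$. Since $K_{xy}^2\le\nu_x\nu_y$ and $\nu(U(x,1/4))<1/r$ for every remaining $x$, the others contribute at most $Z/r$. Altogether,
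\[
\|k_t-a\|_2^2\le\Big(\frac2W+\frac{c_h\log r}{\sqrt r}\Big)Z,
\]
which is at most $\eps Z$ for suitable $W$ and $r$. On a piece $P$ we have
\[
k_t\le\max_P\sigma\le4^W\min_P\sigma\le\frac{4^W\nu(P)}{p(P)},
\]
so $R=3r4^W$ has the required properties.
\end{proof}

\subsection{Theorem \ref{thm:reg}}

\begin{proof}
Put $\Delta(t)=I(t/2)-I((T+1)t/2)\ge0$. By Frullani's formula,
\[
\int_0^\infty\Delta(t)\,\frac{dt}t=\big(I(0^+)-I(\infty)\big)\log(T+1)\le\log n\,\log(T+1).
\]
Markov's inequality gives the first assertion.

Now let $t$ be $T$-regular and put $\tau=t/2$. The $T$ increments $I(j\tau)-I((j+1)\tau)$, $1\le j\le T$, sum to at most $\sqrt T$. We can therefore choose $s=j\tau$ with
\begin{equation}\label{eq:incr}
I(s)-I(s+\tau)\le T^{-1/2},\qquad I(\tau)-I(s+\tau)\le\sqrt T .
\end{equation}

\emph{Step 1: random labels.} Draw independent standard exponential variables $(e_z)_{z\in V}$. To a probability vector $\pi$ on $V$, assign the label $z$ that minimizes $e_z/\pi(z)$. This label has law $\pi$. If $\pi(z),\pi'(z)>0$, then $\pi$ and $\pi'$ both receive the label $z$ with probability
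\[
\Big(\sum_v\max\Big\{\frac{\pi(v)}{\pi(z)},\frac{\pi'(v)}{\pi'(z)}\Big\}\Big)^{-1}\ge\frac{\min\{\pi(z),\pi'(z)\}}{\sum_v\max\{\pi(v),\pi'(v)\}} .
\]
Summing over $z$ shows that their labels differ with probability at most twice their total variation distance. By Pinsker's inequality, this is at most $\sqrt{2\,\mathrm{KL}(\pi\|\pi')}$.

Let $\ell(y)$ be the label of $\pi_y(z)=k_s(y,z)p_z$, and let $\ell'(x)$ be the label of $\pi'_x(z)=k_{s+\tau}(x,z)p_z$. The pieces will be the nonempty sets $P_z=\ell^{-1}(z)$. For each fixed $z$,
\begin{equation}\label{eq:piece}
\E\,p(P_z)=\sum_yp_yk_s(y,z)p_z=p_z .
\end{equation}
Call a pair $(x,y)$ \emph{good} if
\[
\ell'(x)=\ell(y)\qquad\text{and}\qquad k_\tau(x,y)\,p(P_{\ell(y)})\le e^T .
\]

\emph{Step 2: most pairs are good.} Sample $(x,y)$ with law $k_\tau(x,y)p_xp_y$, independently of the labels, and set $z=\ell(y)$. The triple has law $k_\tau(x,y)k_s(y,z)p_xp_yp_z$. Hence
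\[
\E\,\mathrm{KL}(\pi_y\|\pi'_x)=\E\log\frac{k_s(y,z)}{k_{s+\tau}(x,z)}=I(s)-I(s+\tau).
\]
By \eqref{eq:incr} and Jensen's inequality, $\Pr[\ell'(x)\ne\ell(y)]\le\sqrt2\,T^{-1/4}$.

For the second condition, write $k_\tau(x,y)p(P_z)=\xi_1\xi_2\xi_3$, with the almost surely positive factors
\[
\xi_1=\frac{k_\tau(x,y)}{k_{s+\tau}(x,z)},\qquad\xi_2=\frac{k_{s+\tau}(x,z)}{k_s(y,z)},\qquad\xi_3=k_s(y,z)\,p(P_z).
\]
We have $\E\log\xi_1=I(\tau)-I(s+\tau)\le\sqrt T$. Moreover, using \eqref{eq:piece} in the last line,
\begin{align*}
\E\,\xi_1^{-1}&\le\sum_{x,y,z}k_{s+\tau}(x,z)k_s(y,z)p_xp_yp_z=1,\\
\E\,\xi_2&\le\sum_{x,y,z}k_\tau(x,y)k_{s+\tau}(x,z)p_xp_yp_z=1,\\
\E\,\xi_3&=\sum_{y,z}p_yk_s(y,z)\,\E\big[\mathbf 1_{\ell(y)=z}\,p(P_z)\big]\le\sum_{y,z}p_yk_s(y,z)p_z=1 .
\end{align*}
Since $\log_+u\le u$ and $\log_+u\le\log u+1/u$, it follows that $\E\log_+(\xi_1\xi_2\xi_3)\le\sqrt T+3$. The second condition thus fails with probability at most $(\sqrt T+3)/T\le4T^{-1/4}$. Let $\delta$ be the probability that $(x,y)$ is not good, conditional on the labels. We have shown that $\E\,\delta\le5.5\,T^{-1/4}$.

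\emph{Step 3: the kernel.} Let $b(x,y)=k_\tau(x,y)$ on good pairs and $b(x,y)=0$ otherwise. Define
\[
a(y,y')=\sum_xp_x\,b(x,y)\,b(x,y').
\]
This kernel is nonnegative and positive semidefinite, and $a\le k_{2\tau}=k_t$. A nonzero term forces $\ell(y)=\ell'(x)=\ell(y')$. For $y,y'$ in a piece $P$,
\[
a(y,y')\le\frac{e^T}{p(P)}\sum_xp_xk_\tau(x,y')=\frac{e^T}{p(P)} .
\]
So $a$ is $e^T$-tame. By Jensen's inequality,
\[
\|a\|_1=\sum_xp_x\Big(\sum_yb(x,y)p_y\Big)^2\ge(1-\delta)^2,
\]
and therefore $\|k_t-a\|_1=1-\|a\|_1\le2\delta$. With probability at least $1/2$ this is at most $22\,T^{-1/4}$. The error can be computed, so we resample until the bound holds.
\end{proof}

\subsection{Lemma \ref{lem:align}}

\begin{proof}
We use parameters $\zeta$, $W$ and $\delta$, to be chosen in terms of $R$ and $\eta$, with $1+\zeta$ the square of a rational number. ``Bounded'' means bounded in terms of $R$ and these parameters.

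\emph{Step 1: step functions.} Equip a piece $P$ with the probability measure $p/p(P)$. The kernel $p(P)a$ takes values in $[0,R]$ and defines a positive semidefinite operator of trace at most $R$. Deleting the eigenvalues below $\zeta$ changes it by at most $\sqrt{\zeta R}$ in $L^2$. What remains is the Gram matrix of vectors of length at most $\sqrt R$ in dimension at most $R/\zeta$.

Round their coordinates toward zero, on a grid fine enough that each vector moves by at most $\zeta$. Nodes with the same rounded vector form a \emph{cell}, and the number of cells in a piece is at most a bounded number $\kappa$. Clip the new inner products to $[0,R]$ and divide by $p(P)$. Then replace values below $\zeta/p(P)$ by zero, and round the others down to integer powers of $1+\zeta$.

The resulting kernel $\hat a$ is constant on pairs of cells and satisfies $0\le\hat a\le R/p(P)$. On each piece,
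\[
\|(a-\hat a)\mathbf 1_{P\times P}\|_2\le\gamma:=\sqrt{\zeta R}+3\zeta R,\qquad\text{so}\qquad\|(a-\hat a)\mathbf 1_{P\times P}\|_1\le\gamma\,p(P).
\]
Using $(\sqrt u-\sqrt v)^2\le|u-v|$ when $\alpha=1/2$, we get $\|a^\alpha-\hat a^\alpha\|_2^2\le\gamma^{2\alpha}\Sigma$. Construct $\hat b$ likewise. The $\alpha$th powers of all four kernels have squared norm at most $R^2\Sigma$. By \eqref{eq:stab}, passing to $\hat a$ and $\hat b$ changes every overlap by at most $2R\gamma^\alpha\Sigma$.

\emph{Step 2: pieces of comparable mass.} A \emph{subcoupling} is a nonnegative matrix with row and column sums at most $p$ and $q$. Adding a multiple of the product of the unused marginals completes it to a coupling. This does not decrease the overlap of nonnegative kernels, so we may maximize over subcouplings.

The overlap $\langle\hat a^\alpha,\hat b^\alpha\rangle_C$ is a sum of terms indexed by pairs $(P,Q)$, each depending only on the restriction of $C$ to $P\times Q$. If $p(P)\le q(Q)$, this term is at most
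\[
\frac{R^2\,C(P\times Q)^2}{(p(P)q(Q))^\alpha}\le R^2\,C(P\times Q)\,p(P)^{1-2\alpha}\sqrt{\frac{p(P)}{q(Q)}},
\]
and the symmetric bound holds otherwise. Group the pieces of both kernels by the windows of their masses, using a common random shift. In an optimal coupling, delete the mass sent between different windows and the mass involving nodes outside the pieces. By \eqref{eq:window}, the expected decrease in overlap is at most $R^2\Sigma/W$. The algorithm tries every shift, optimizes each window separately, and keeps the best result.

\emph{Step 3: atoms.} Consider a window $[s,4^Ws)$. The overlap depends only on the total mass sent from each cell to each cell. Round these flows down to multiples of $\delta s$. The term of $(P,Q)$ decreases by at most
\[
2R^2s^{-2\alpha}\,C(P\times Q)\,\kappa^2\delta s .
\]
Since $s^{1-2\alpha}\le4^Wp(P)^{1-2\alpha}$, the decrease over all pairs and windows is at most $2R^2\kappa^24^W\delta\Sigma$.

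Regard a cell of mass $u$ as $\lfloor u/(\delta s)\rfloor$ \emph{atoms} of mass $\delta s$. The feasible rounded flows are exactly those induced by partial matchings between the atoms of the two graphs. Each such flow comes from a subcoupling, obtained by spreading mass within cells in proportion to $p$ and $q$.

\emph{Step 4: an optimal matching of atoms.} A piece has at most $4^W/\delta$ atoms. The nonzero kernel values in the window are powers of $1+\zeta$ between $\zeta/((1+\zeta)4^Ws)$ and $R/s$, so there are boundedly many of them. A \emph{fragment} is a nonempty ordered list of distinct atoms from one piece, and its \emph{type} is the matrix of kernel values on the list. The type of a piece is that of a list of all its atoms. A \emph{pattern} for a piece type is a family of disjoint fragments. There are boundedly many types and patterns.

Form an integer program with two kinds of nonnegative variables. For each graph, piece type and pattern, one variable counts the pieces cut according to that pattern. For each pair $(F,F')$ of fragment types of equal size, one from each graph, one variable counts the pairs of such fragments that are matched in order. The constraints require that every piece receives one pattern, and that no fragment type is used more often than it is produced. Each matched pair earns
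\[
(\delta s)^2\sum_{i,j}(F_{ij}F'_{ij})^\alpha .
\]
A partial matching gives a feasible solution of the same value, with one pair of fragments for each $(P,Q)$ between which it matches atoms. Conversely, a feasible solution gives a partial matching of at least the same value: if several fragment pairs fall in the same $(P,Q)$, the additional cross terms are nonnegative. The two optima therefore coincide.

The program has boundedly many variables and constraints, and right-hand sides at most $n$. After the objective is rescaled, its coefficients are rationals of bounded size. The algorithm of \cite{lenstra} solves it within the stated time, and there are at most $2n$ nonempty windows.

The total error is at most
\[
\big(4R\gamma^\alpha+R^2/W+2R^2\kappa^24^W\delta\big)\Sigma .
\]
Choosing $\zeta$, then $W$, then $\delta$ makes this at most $\eta\Sigma$.
\end{proof}

\subsection{Theorem \ref{thm:match}}

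\begin{proof}
(i) Put $Z=Z_G(t)+Z_H(t)$. Apply Theorem~\ref{thm:tame} to both graphs with accuracy $\eps^2/64$, obtaining $R$-tame kernels $a$ and $b$. By \eqref{eq:stab}, replacing the heat densities by $a$ and $b$ changes every overlap by at most $\frac\eps4\sqrt{Z_G(t)Z_H(t)}\le\eps Z/8$. Apply Lemma~\ref{lem:align} with $\alpha=1$ and $\eta=\eps/(4R)$. Here $\Sigma$ is the number of pieces, so $\Sigma\le RZ$. The output maximizes the overlap of the heat densities up to $2\cdot\eps Z/8+\eps Z/4=\eps Z/2$, and so minimizes the loss up to $\eps Z$.

(ii) Choose $T_0$ so that every $T\ge T_0$ satisfies
\[
22\,T^{-1/4}\le\eps^2/256\qquad\text{and}\qquad2\,T^{-1/2}\log(T+1)\le\eps .
\]
Theorem~\ref{thm:reg} bounds the measure of the excluded times. At the other times it gives $e^T$-tame kernels $a$ and $b$ with
\[
\Big\|\sqrt{k_t^G}-\sqrt a\Big\|_2\le\|k^G_t-a\|_1^{1/2}\le\eps/16,
\]
and likewise for $H$ and $b$. All the square roots have norm at most $1$, so overlaps change by at most $\eps/8$. Apply Lemma~\ref{lem:align} with $\alpha=1/2$ and $\eta=\eps/8$, noting that $\Sigma\le2$. The overlap is maximized up to $\eps/2$, and the loss is minimized up to $\eps$.
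\end{proof}

\subsection{Theorem \ref{thm:part}}

\begin{proof}
The edgeless graph $H$ on $m$ nodes with distribution $u_m$ has heat density $b=m\,\mathrm{Id}$ and heat trace $m$. The kernel $b$ is $1$-tame with $m$ pieces. For a kernel $a$ on $G$, write $\Ret_a(C)=\langle a,b\rangle_C/m$, so that $\Ret^t=\Ret_{k_t}$. Part (i) now follows from Theorem~\ref{thm:match}(i) with accuracy $\eps/(\theta+1)$.

For (ii), note that $\sum_jC_{xj}C_{yj}\le p_xp_y$, so $0\le\Ret_a\le\|a\|_1$ for every $a\ge0$. Theorem~\ref{thm:reg} gives an $e^T$-tame $a\le k_t$ with $\|k_t-a\|_1\le\eps/4$. Thus $0\le\Ret^t-\Ret_a\le\eps/4$.

Call a piece \emph{large} if its mass exceeds $\eps/(4m)$, and \emph{small} otherwise. Write $a=a'+a''$, where $a'$ is supported on the large pieces and $a''$ on the small ones. There are at most $4m/\eps$ large pieces. Lemma~\ref{lem:align}, with $\alpha=1$ and $\eta=\eps^2/20$, therefore gives a coupling that maximizes $\Ret_{a'}$ up to $\eps/4$.

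Keep the rows of this coupling that belong to large pieces. List the other nodes so that each small piece is consecutive, and use their mass, in this order, to fill the remaining capacities of columns $1,\dots,m$. Call the new coupling $C$. At most $m-1$ small pieces are divided between columns. An undivided piece $P$ contributes the full amount $\|a\mathbf 1_{P\times P}\|_1$ to $\Ret_{a''}(C)$. For any piece this amount is at most $p(P)$, because $a\le k_t$. Hence
\[
\Ret_{a''}(C)\ge\|a''\|_1-\eps/4\ge\max\Ret_{a''}-\eps/4 .
\]
The value of $\Ret_{a'}$ is unchanged. Adding the three errors gives $\Ret^t(C)\ge\max\Ret^t-3\eps/4$.
\end{proof}

\subsection{Theorem \ref{thm:hard}}

\begin{proof}
\cite{petrank} showed that, for three-dimensional matching with a bounded number of triples per element, it is NP-hard to distinguish instances with a perfect matching from those in which every matching misses a fixed fraction of the elements. We apply the reduction of \cite{gj} to triangle packing. For each triple $\{x_1,x_2,x_3\}$, add nine nodes $u_i,u_i',v_i$ and the triangles $x_iu_iu_i'$, $u_iu_i'v_i$ and $v_1v_2v_3$.

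A perfect matching yields a partition of the resulting graph $G$ into triangles. Conversely, if a triangle packing covers all nine nodes of a gadget, its triangles in that gadget cover all or none of the $x_i$. A packing that misses $j$ nodes thus yields a matching that misses at most $4j$ elements. The graph has degree at most a constant $D$, and its number $n$ of nodes is linear in the number of elements. Let $e^*$ be the largest number of edges lying within the parts of a partition of its nodes into triples. For some constant $\gamma>0$, it is then NP-hard to distinguish $e^*=n$ from $e^*\le(1-\gamma)n$.

Let $H$ consist of $n/3$ disjoint triangles. For either graph, let $A$ be the adjacency matrix and let $F$ be the entrywise $\alpha$th power of $K^t$, where $\alpha\in\{1/2,1\}$. Entrywise, $e^{-Dt}e^{tA}\le K^t\le e^{tA}$. So as $t\to0$, uniformly over graphs and over $x\ne y$,
\[
F_{xy}=t^\alpha\big(A_{xy}+o(1)\big).
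\]
For $\alpha=1$, the matrix $F$ is positive semidefinite. For $\alpha=1/2$, its diagonal entries are at least $e^{-Dt/2}$. Its off-diagonal row sums are at most $\sum_{j\ge1}(D\sqrt t)^j$, because the square root is subadditive and $A^j$ has nonnegative integer entries. It is therefore also positive semidefinite for small $t$.

Both overlaps, and the retention, are consequently convex in $C$ and are maximized at vertices of the coupling polytopes. These vertices are bijections from $G$ to $H$, or partitions of $G$ into triples. In either case a vertex determines a partition into triples, with $e$ internal edges say, and every such partition occurs. Let $\kappa_0,\kappa_1>0$ be the diagonal and off-diagonal entries of $F$ for one triangle. At such a vertex,
\[
\big\langle(k^G_t)^\alpha,(k_t^H)^\alpha\big\rangle_C=n^{2\alpha-2}\big(\kappa_0\tr F^G+\kappa_1t^\alpha(2e+\rho n)\big),\qquad
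\Ret^t(C)=\frac1n\big(Z_G(t)+t(2e+\rho' n)\big),
\]
where $\rho,\rho'\to0$ uniformly as $t\to0$. Fix a small rational $t$ for which $|\rho|,|\rho'|\le\gamma/2$. The trace terms do not depend on $C$ and can be computed to any fixed accuracy in polynomial time. After they are subtracted, the two cases are separated by a constant multiple of $n$ for the spectral overlap, and by a constant for the Hellinger overlap and the retention. Since $Z_G(t)+Z_H(t)\le2n$, the theorem follows.
\end{proof}

\end{document}
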